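# Multi-Completion Posterior Sampling for Bandit Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study posterior sampling for bandit convex optimization (BCO) under an arbitrary prior on the sequence of losses. Thompson sampling (TS) has $\widetilde O(\sqrt T)$ Bayesian regret for a single convex loss on an interval, and it fails in high dimension. This leaves two questions: what is its regret for loss sequences, and can the failure be repaired with posterior samples alone? We answer both by studying rules that draw $M$ completions of the loss sequence and aggregate their hindsight-optimal actions. On an interval, the worst-case regret of TS is $\widetilde\Theta(T^{3/5})$, and no rule with one completion does better. Playing a uniform point between the optimal actions of two completions gives $O(\sqrt T\log T)$. In dimension $d$, we give a rule with regret $\widetilde O(d\sqrt{T\mathsf H}+d^2T/M+1)$, where $\mathsf H\le d\log(3T)$ is the entropy of the discretized optimal action. Once $d\ge C\log^2T$, every rule suffers $\Omega(T/M)$, even for a single noiseless loss. Thus, up to factors polynomial in $d$ and $\log T$, $\sqrt T$ completions per round are necessary and sufficient for $\sqrt T$ regret in high dimension.

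## 1 Introduction

Posterior sampling asks little of its user: a sampler for the unknown instance, and a solver for a known instance. For convex losses with bandit feedback, the reach of this interface is not well understood. Bakhtiari et al. (2025) proved that TS has $\widetilde O(\sqrt T)$ Bayesian regret for one fixed loss on an interval, and that it can fail catastrophically in high dimension. For priors on loss sequences, Bubeck et al. (2015) obtained $\widetilde O(\sqrt T)$ on an interval with a modified algorithm that evaluates conditional expectations of the loss. Neither work determines the regret of unmodified TS on sequences.

Our starting point is the generative posterior sampling of Mukherjee et al. (2026). For the censored newsvendor, they complete the latent trajectory consistently with the observations and take the action that is best in hindsight for that completion. Their analysis uses one completion per round. Their implementation draws several and plays the median of the resulting actions, as a safeguard against outliers.

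We apply this construction to general BCO and treat the number of completions as a resource. This number turns out to determine the exponent of the regret. Several oracle actions reveal the local shape of the posterior of the optimum, and that shape is enough to design exploration.

### 1.1 Contributions

*Methodology.* We give two aggregation rules that see only the oracle actions. The first plays a uniform point between two of them. The second splits $M$ of them into groups without outliers and perturbs the mean of a random group.

*Theory.* We prove the following worst-case bounds, shown up to logarithmic factors.

| Dimension | Completions | Upper bound | Lower bound for every rule |
|---|---|---|---|
| $1$ | $1$ | $T^{3/5}$, by TS (Theorem 1) | $T^{3/5}$ (Theorem 1) |
| $1$ | $2$ | $\sqrt T$ (Theorem 2) | $\sqrt T$ (standard) |
| $d$ | $M\le T$ | $d^{3/2}\sqrt T+d^2T/M$ (Theorem 3) | $T/M$ if $d\ge C\log^2T$ (Theorem 4) |

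The rates $\sqrt T\log T$ and $\widetilde O(d^{3/2}\sqrt T)$ are known for other algorithms. What is new is the exponent of TS, the attainment of these rates from oracle actions alone, and the number of completions this requires. Theorem 3 also improves the entropy-dependent bound $\widetilde O(d^2\sqrt{T\mathsf H})$ that follows from Lattimore (2020) to $\widetilde O(d\sqrt{T\mathsf H})$.

### 1.2 Related Work

*Posterior sampling via generation.* Cai et al. (2024) and Zhang et al. (2025) implement TS (Thompson, 1933) by generating missing outcomes. Mukherjee et al. (2026) carry this to continuous actions and censored feedback. They bound the regret of the ideal sampler by reducing a stationary problem to one-dimensional BCO.

*Bayesian analysis of BCO.* Our upper bounds use the information argument of Russo and Van Roy (2016), extended to sequences by Bubeck et al. (2015). In higher dimension, Bubeck and Eldan (2016) and Lattimore (2020) build exploratory distributions from the posterior mean loss, which our rules cannot access. Guarantees for TS itself are known under ridge structure (Bakhtiari et al., 2025; Li, 2026). Our three-point argument adapts the approach of Bakhtiari et al. (2025), who show that a few losses cannot all be uninformative about one another.

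*Prior-free BCO.* Bubeck et al. (2017) introduced kernel surrogates. Their scalar kernel is uniform between a point and the mean of the current distribution, and is the closest relative of our two-completion rule. Gaussian surrogates were developed by Lattimore and György (2023) and Fokkema et al. (2024). Bakhtiari et al. (2026) obtain adversarial regret $\widetilde O(d^{3/2}\sqrt T)$ from unbiased gradient and Hessian estimates of a Gaussian smoothing, and our Lemma 6 is in the same spirit. Our grouping step is a version of the outlier removal of Dunagan and Vempala (2004).

## 2 Background

### 2.1 Bandit convex optimization with a prior on sequences

**Interaction and feedback.** Fix $T\ge3$ and a compact convex subset $\mathcal X$ of the Euclidean unit ball of $\mathbb R^d$. An environment draws convex, $1$-Lipschitz losses $f_1,\dots,f_T:\mathcal X\to[0,1]$ from an arbitrary joint law. In round $t$, the learner plays $X_t$ and receives an observation $O_t$. The history is $H_t=(X_s,O_s)_{s\le t}$.

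We assume that $(X_t,O_t)$ determines a number $Y_t\in[0,1]$ with
$$\mathbb E[Y_t\mid f_{1:T},H_{t-1},X_t]=f_t(X_t).$$
Feedback is *exact* if $O_t=f_t(X_t)$. The environment is *stationary* if $f_1=\dots=f_T$.

**Oracle map and regret.** Let $\hat x(f_{1:T})$ be a measurable minimizer of $\sum_tf_t$, and let $x^\star$ be its value at the true sequence. The Bayesian regret is
$$\mathrm{BayesReg}_T=\mathbb E\sum_{t=1}^T\bigl(f_t(X_t)-f_t(x^\star)\bigr).$$

Fix a measurable rounding map $x\mapsto[x]$ from $\mathcal X$ to a finite subset of $\mathcal X$, with $|[x]-x|\le1/T$. Let $\mathsf H$ be the entropy of $[x^\star]$. Rounding to a net gives $\mathsf H\le d\log(3T)$. Throughout, $c$ and $C$ denote positive absolute constants.

### 2.2 Posterior sampling with several completions

**Definition 1 ($M$-completion rule).** An $M$-completion rule is a sequence $A=(A_t)_{t\le T}$ of Markov kernels from $\mathcal X^M$ to $\mathcal X$ that does not depend on the environment. In round $t$, the learner:

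1. draws $M$ independent completions $\tilde f^{(i)}_{1:T}$ from the law of $f_{1:T}$ given $H_{t-1}$;
2. computes the oracle actions $x_i=\hat x(\tilde f^{(i)}_{1:T})$;
3. plays $X_t\sim A_t(x_1,\dots,x_M)$.

We write $R_T(A)$ for the supremum of the Bayesian regret over all environments.

The prior and the history therefore affect the action only through the current draws. Given $H_{t-1}$, these are independent copies of $x^\star$, and they are independent of the true losses. TS is the rule $M=1$, $X_t=x_1$.

## 3 Methodology

An aggregation rule faces two obstacles.

*Obstacle 1: Curvature hides good actions.* A strictly convex function can be lowered near $x^\star$ without changing it elsewhere. TS detects this only when it plays near $x^\star$. Moving the draws toward each other compensates, because Jensen's inequality turns the same curvature into a gain.

*Obstacle 2: Unlikely optima cannot be discarded.* On $[0,1]$, let $x^\star$ be $1$ with probability $1/4$ and $0$ otherwise. Let the loss be $(1-x)/2$ for $t\le T/2$ and $|x-x^\star|$ afterward, with exact feedback. In the first half, the median of an odd number $M\ge3$ of draws equals $1$ with probability at most $5/32$. Each of these rounds costs at least $3/64$, so the median has linear regret. Our rules instead preserve the mean of the draws, up to a negligible projection error.

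### 3.1 Aggregation rules

**Algorithm 1 (Two completions).** Given $x_1,x_2\in[0,1]$, draw $U\sim\mathrm{Unif}[0,1]$ and play $Ux_1+(1-U)x_2$.

For general $d$ and $M$, set
$$\ell=\log(dMT),\qquad \delta=e^{-3\ell},\qquad \rho^2=14d\ell,\qquad \sigma^{-2}=22\rho^2\ell .$$
For nonempty $G\subseteq\{1,\dots,M\}$, let $m_G$ be the mean of $(x_i)_{i\in G}$ and define
$$\Sigma_G=\frac1{|G|}\Bigl(\delta^2I+\sum_{i\in G}(x_i-m_G)(x_i-m_G)^\top\Bigr).$$
An index $i\in G$ is an *outlier* of $G$ if $|\Sigma_G^{-1/2}(x_i-m_G)|>\rho$.

**Algorithm 2 ($M$ completions).**

1. Let $G$ be the set of indices not yet assigned to a group. Delete outliers one at a time, recomputing $m_G$ and $\Sigma_G$, until none remains. The remaining indices form a group.
2. Repeat step 1 until every index is assigned.
3. Select group $G$ with probability $|G|/M$ and draw $\xi\sim N(0,I)$.
4. Play the projection onto $\mathcal X$ of $m_G+\sigma\Sigma_G^{1/2}\xi$.

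### 3.2 Theoretical analysis

#### 3.2.1 Scalar actions

**Theorem 1 (One completion).** *Let $\mathcal X=[0,1]$. Then $R_T(\mathrm{TS})\le CT^{3/5}\log^{2/5}T$. Every one-completion rule satisfies $R_T(A)\ge cT^{3/5}$, even under exact feedback.*

**Proof Sketch.** The posterior mean loss is within $O(\Delta)$ of an affine function on each of $O(\Delta^{-1/2})$ intervals. Among three candidate optima in one interval that each promise an improvement $\Delta$, one is detectable by playing another. Regret $\Delta$ therefore yields information of order $\Delta^{5/2}$. For the lower bound, we hide a dip of width $T^{-1/5}$ and depth $T^{-2/5}$ in a parabola. Appendix B.2 gives the full proof.

**Theorem 2 (Two completions).** *Let $\mathcal X=[0,1]$. Algorithm 1 satisfies $R_T\le C\sqrt T\log T$.*

**Proof Sketch.** We bound the loss at one end of the sampled segment from below by a weighted average of tangents. Since the two ends are exchangeable, this bound is exact on average for the posterior mean loss. What remains is observable, at the price of a logarithmic change of measure. See Appendix B.3.

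**Remark 1 (Interpretation of Theorems 1 and 2).** The $\widetilde O(\sqrt T)$ guarantee for TS does not extend from stationary environments to sequences. Some modification of TS, as in Bubeck et al. (2015), is therefore necessary. One additional completion is enough.

#### 3.2.2 General dimension

**Theorem 3 (Regret with $M$ completions).** *In every environment, Algorithm 2 satisfies*
$$\mathrm{BayesReg}_T\le\underbrace{Cd\ell^{5/2}\sqrt{T\mathsf H}}_{\text{Term I: learning}}+\underbrace{Cd^2\ell^4\,T/M}_{\text{Term II: finite sampling}}+\,C .$$

**Proof Sketch.** A determinant argument shows that there are $O(\log M)$ groups. Within a group, the Gaussian action is nearly a convex combination of the oracle actions, with weights affine in $\xi$. Averaging tangents with these weights bounds the regret by $\widetilde O(d)$ times a prediction error. A uniform concentration bound transfers this error from the draws to the posterior. See Appendix B.4.

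**Theorem 4 (Necessity of many completions).** *Let $\mathcal X$ be the unit ball, with $d\ge C\log^2T$ and $M\le T$. For every $M$-completion rule, there is a stationary environment with exact feedback in which*
$$\mathrm{BayesReg}_T\ge c\,\frac TM\sqrt{\min\Bigl\{M,\frac d{\log T}\Bigr\}} .$$

**Proof Sketch.** The optimum is usually the origin, and otherwise is weakly correlated with a hidden direction. Informative actions lie near that direction or near the optimum. A single round supplies too few nonzero draws to find either. See Appendix B.5.

#### 3.2.3 Final trade-off

**Corollary 1.** *With $M=\lceil\sqrt{dT}\rceil$, Algorithm 2 has $R_T=\widetilde O(d^{3/2}\sqrt T)$. On the unit ball with $C\log^2T\le d\le\operatorname{polylog}T$, for every $M\le T$,*
$$\inf_AR_T(A)=\widetilde\Theta\bigl(\sqrt T+T/M\bigr).$$

*Proof.* Combine Theorems 3 and 4 with $\mathsf H\le d\log(3T)$. The lower bound $c\sqrt T$ is the standard two-point bound for the losses $\frac12\pm z_1/(4\sqrt T)$ with Bernoulli feedback. ∎

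**Remark 2 (Interpretation of Corollary 1).** The high-dimensional failure of TS persists for every way of aggregating a bounded number of draws. It disappears with about $\sqrt T$ draws. The lower bounds concern Definition 1, and do not apply to algorithms that inspect the losses or pool draws across rounds.

## 4 Conclusion

Oracle actions on posterior completions suffice for $\widetilde O(\mathrm{poly}(d)\sqrt T)$ regret in BCO under every prior. On an interval, two completions per round are necessary and sufficient. In high dimension, the required number grows as $\sqrt T$, up to factors polynomial in $d$ and $\log T$. We have not determined the optimal power of $d$ in the $T/M$ term, or the number of completions needed in a fixed dimension $d\ge2$. Our results also assume exact posterior completions, and the effect of a learned sampler remains to be studied.

## AI Usage

This paper was written by a language model. The proofs have not been machine-checked, and no experiments were run.

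## A Notations

Extend each $f_t$ to $\mathbb R^d$ by $z\mapsto\min_{x\in\mathcal X}\{f_t(x)+|z-x|\}$. The extension is convex and $1$-Lipschitz. Let $J=[x^\star]$. When $\mathcal X=[0,1]$, we round to $\{0,1/T,\dots,1\}$, so that $\mathsf H\le\log(T+1)$.

In the upper bounds, we fix a round $t$ and condition on $H_{t-1}$. Under this conditioning, define
$$\mu_j=\mathbb P(J=j),\qquad F_j=\mathbb E[f_t\mid J=j],\qquad F=\sum_j\mu_jF_j,\qquad g_j=F-F_j,$$
$$v(z)=\sum_j\mu_jg_j(z)^2,\qquad V_t=\mathbb E\,v(X_t),\qquad r_t=\mathbb E[f_t(X_t)-f_t(x^\star)].$$
Here $j$ ranges over the support of $\mu$. The functions $F$ and $F_j$ are convex and $1$-Lipschitz. Hence $g_j$ and $\sqrt v$ are $2$-Lipschitz, and $|g_j|\le1$ on $\mathcal X$.

The rounded draws $J_i=[x_i]$ are i.i.d. with law $\mu$. Since $X_t$ is conditionally independent of the losses,
$$r_t\le\mathbb EF(X_t)-\sum_j\mu_jF_j(j)+1/T.\tag{1}$$

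## B Theoretical Proofs

### B.1 Standard Lemmas

**Lemma 1 (Information budget; Russo and Van Roy, 2016; Bubeck et al., 2015).** $\sum_t\mathbb EV_t\le\mathsf H/2$.

*Proof.* Condition on $H_{t-1}$. Then $X_t$ is independent of $J$, and $\mathbb E[Y_t\mid J=j,X_t]=F_j(X_t)$. By data processing and Pinsker's inequality, the mutual information between $J$ and $(X_t,O_t)$ is at least
$$\mathbb E\sum_j\mu_j\,\mathrm{KL}\bigl(\mathrm{Law}(Y_t\mid J=j,X_t)\,\|\,\mathrm{Law}(Y_t\mid X_t)\bigr)\ge2V_t.$$
By the chain rule, the expected sum of these mutual informations is at most $\mathsf H$. ∎

### B.2 Proof of Theorem 1

#### B.2.1 Supporting Lemmas

**Lemma 2 (Three-point bound).** *Let $\mathcal X=[0,1]$ and $\bar V=\sum_j\mu_jv(j)$. Then $\sum_j\mu_jg_j(j)\le5(216\bar V)^{2/5}$.*

*Proof.* Fix $\Delta\in(0,1]$ and let $F'$ be the right derivative of $F$. Partition $[0,1]$ according to the value of $\lfloor(z+F'(z)+1)/\sqrt\Delta\rfloor$. This gives at most $4/\sqrt\Delta$ intervals. If $z<z'$ lie in one interval, the nonnegative numbers $z'-z$ and $F'(z')-F'(z)$ have sum at most $\sqrt\Delta$. Their product is therefore at most $\Delta/4$.

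Let $S$ be the set of support points $j$ in one interval with $g_j(j)\ge\Delta$. Any three points of $S$, with repetitions allowed, can be labeled $x,y,z$ so that $y$ lies between $x$ and $z$ and $|x-y|\le|y-z|$. Then $x=y+\lambda(y-z)$ for some $\lambda\in[0,1]$. Convexity and the product bound give, respectively,
$$F_x(x)\ge(1+\lambda)F_x(y)-\lambda F_x(z),\qquad F(x)\le(1+\lambda)F(y)-\lambda F(z)+\Delta/4.$$
Subtracting yields $3\Delta/4\le2|g_x(y)|+|g_x(z)|$. By Cauchy–Schwarz, $g_x(y)^2+g_x(z)^2\ge\Delta^2/9$.

Draw the three points independently from $\mu$ conditioned on $S$, and sum over their six ordered pairs. This shows that $\mathbb E[g_x(y)^2\mid x,y\in S]\ge\Delta^2/54$ for independent $x,y\sim\mu$.

Let $P(\Delta)=\mu\{j:g_j(j)\ge\Delta\}$. Summing over the intervals,
$$\bar V\ge\frac{\Delta^2}{54}\sum_S\mu(S)^2\ge\frac{\Delta^{5/2}}{216}P(\Delta)^2.$$
Thus $P(\Delta)\le\min\{1,(\Delta_0/\Delta)^{5/4}\}$ with $\Delta_0=(216\bar V)^{2/5}$. The integral of this bound over $\Delta>0$ is $5\Delta_0$. ∎

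#### B.2.2 Proof of the Theorem

*Upper bound.* For TS, $[X_t]$ has law $\mu$. By (1), $r_t\le\sum_j\mu_jg_j(j)+2/T$. Also $\sqrt{\bar V}\le\sqrt{V_t}+2/T$, so Lemma 2 gives $r_t\le CV_t^{2/5}+CT^{-4/5}$. By Jensen's inequality and Lemma 1,
$$\mathrm{BayesReg}_T\le CT^{3/5}\mathsf H^{2/5}+CT^{1/5}.$$

*Lower bound.* We use a hidden-interval construction in the style of Kleinberg (2004). Set
$$n=\lfloor T/2\rfloor,\qquad N=16\lceil n^{1/5}\rceil,\qquad\varepsilon=1/(32N^2).$$
Let $I_j=((j-1)/N,j/N)$ have midpoint $c_j$. Put $\phi(x)=x^2/8$. Obtain $\phi_j$ by replacing $\phi$ on $I_j$ with the maximum of its tangents at the two endpoints. Then $\phi_j$ is convex, nonnegative and $\frac14$-Lipschitz. Moreover, $0\le\phi-\phi_j\le\varepsilon$, with value $\varepsilon$ at $c_j$.

Draw $\kappa$ uniformly from $\{1,\dots,N\}$, and draw i.i.d. offsets $\eta_t$ with density $4\sin^2(2\pi s)$ on $[0,1/2]$. Define
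$$f_t(x)=\phi_\kappa(x)+\eta_t\quad(t\le n),\qquad f_t(x)=|x-c_\kappa|\quad(t>n).$$
Since $n/4<T-n$, the unique hindsight optimum is $c_\kappa$. Rounds after $n$ have nonnegative regret, so
$$R_T(A)\ge\sum_{t\le n}\mathbb E[\phi(X_t)-\phi(c_\kappa)]+\sum_{t\le n}\mathbb E[\varepsilon-(\phi-\phi_\kappa)(X_t)].\tag{2}$$

The first step bounds the first sum. In each round, the draw $x_1$ has the same marginal law as $c_\kappa$. The deterministic environment $f_t(x)=|x-c_j|$ shows that $\sum_t\mathbb E_{X\sim A_t(c_j)}|X-c_j|\le R_T(A)$ for every $j$. Since $\phi$ is $\frac14$-Lipschitz, the first sum in (2) is at least $-R_T(A)/4$.

The second step shows that the dip is rarely visited. Fix a version of the posterior on all histories, so that the learner is a fixed policy. Let $N_j$ count its visits to $I_j$ in the first $n$ rounds, and put $n_0=8n/N\le n/2$. Consider three laws of these rounds:

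- $P_j$, under the losses $\phi_j+\eta_t$;
- $P_0$, under the losses $\phi+\eta_t$;
- $P_j'$, which uses $\phi_j$ for the first $\lfloor n_0\rfloor$ visits to $I_j$ and $\phi$ otherwise.

The event $\{N_j>n_0\}$ has the same probability under $P_j$ and $P_j'$.

The square root of the offset density has a weak derivative of $L^2$ norm $2\pi$. A shift of size at most $\varepsilon$ therefore has Hellinger affinity at least $1-2\pi^2\varepsilon^2$. On every history, the observation kernels of $P_0$ and $P_j'$ differ in at most $\lfloor n_0\rfloor$ rounds. By backward induction, the affinity of these two laws is at least $(1-2\pi^2\varepsilon^2)^{\lfloor n_0\rfloor}$. Hence
$$\mathrm{TV}(P_0,P_j')\le2\pi\varepsilon\sqrt{n_0}\le1/8.$$

Since $\sum_jN_j\le n$, the average over $j$ of $P_0(N_j>n_0)$ is at most $1/8$. Thus $\mathbb P(N_\kappa\le n/2)\ge3/4$, and the second sum in (2) is at least $3n\varepsilon/8$. We conclude that $\frac54R_T(A)\ge3n\varepsilon/8\ge cT^{3/5}$. ∎

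### B.3 Proof of Theorem 2

#### B.3.1 Supporting Lemmas

**Lemma 3 (Weighted tangents).** *Every convex Lipschitz function $\phi$ on $[0,1]$ satisfies $\phi(1)\ge\int_0^1(6u-2)\phi(u)\,du$.*

*Proof.* Multiply $\phi(1)\ge\phi(u)+(1-u)\phi'(u)$ by $2u$, integrate over $[0,1]$, and integrate the last term by parts. ∎

#### B.3.2 Proof of the Theorem

Let $Z=UJ_1+(1-U)J_2$, so that $|Z-X_t|\le1/T$. Lemma 3, applied along the segment from $J_2$ to $J_1$, gives
$$\sum_j\mu_jF_j(j)\ge\mathbb E[(6U-2)F_{J_1}(Z)].$$
The map $(J_1,J_2,U)\mapsto(J_2,J_1,1-U)$ preserves both $Z$ and the joint law. Therefore $\mathbb E[(6U-2)F(Z)]=\mathbb E[(4-6U)F(Z)]$, and both equal their average $\mathbb EF(Z)$. By (1),
$$r_t\le4\,\mathbb E|g_{J_1}(Z)|+2/T.\tag{3}$$

It remains to remove the dependence between $J_1$ and $Z$. Given $J_1=j$, the part of the law of $Z$ on $\{J_2\ne j\}$ has density
$$k_j(z)=\sum_{i\ne j}\mu_i\frac{\mathbf 1\{z\text{ lies between }i\text{ and }j\}}{|i-j|}\le\bar k(z):=\sum_i\frac{\mu_i}{\max\{|z-i|,1/T\}}.$$
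We have $\int_0^1\bar k\le2+2\log T$. With $\nu=\sum_j\mu_jk_j$,
$$\mathbb Ev(Z)=\int_0^1v\nu+\sum_j\mu_j^2v(j).$$

By Cauchy–Schwarz, $\sum_j\mu_j|g_j|k_j\le\sqrt{v\bar k\nu}$ pointwise. Also $\mu_jg_j(j)^2\le v(j)$. A second application of Cauchy–Schwarz gives
$$\mathbb E|g_{J_1}(Z)|\le\int_0^1\sqrt{\bar k}\sqrt{v\nu}+\sum_j\sqrt{\mu_j}\sqrt{\mu_j^2v(j)}\le\sqrt{(3+2\log T)\,\mathbb Ev(Z)}.$$
Finally, $\sqrt{\mathbb Ev(Z)}\le\sqrt{V_t}+2/T$. Summing (3) and using Lemma 1,
$$\mathrm{BayesReg}_T\le2+4\sqrt{3+2\log T}\,\bigl(\sqrt{T\mathsf H/2}+2\bigr)\le C\sqrt T\log T.\qquad∎$$

### B.4 Proof of Theorem 3

#### B.4.1 Supporting Lemmas

**Lemma 4 (Number of groups).** *Algorithm 2 creates at most $L=1+\log_2M$ groups.*

*Proof.* Consider one execution of step 1, starting with $n_0$ indices, and write $D_G=|G|\Sigma_G$. A singleton has no outlier. If $i$ is an outlier of a set $G$ of size $n\ge2$, then
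$$D_{G\setminus\{i\}}=D_G-\tfrac n{n-1}(x_i-m_G)(x_i-m_G)^\top.$$
The matrix determinant lemma gives
$$\frac{\det D_{G\setminus\{i\}}}{\det D_G}=1-\frac{|\Sigma_G^{-1/2}(x_i-m_G)|^2}{n-1}\le e^{-\rho^2/n_0}.$$
We always have $\delta^2I\preceq D_G\preceq(\delta^2+M)I$. The log determinant can thus fall by at most $d\log(1+M/\delta^2)\le7d\ell=\rho^2/2$. At most $n_0/2$ indices are deleted, so each execution at least halves the number of unassigned indices. ∎

**Lemma 5 (From the draws to the posterior).** *With probability at least $1-1/M$, simultaneously for all $z\in\mathcal X$ and $G\subseteq\{1,\dots,M\}$,*
$$\sum_{i\in G}|g_{J_i}(z)|\le\tfrac32\sqrt{|G|\,M\,v(z)}+8d\ell.$$

*Proof.* Fix $z$ and $n\in\{1,\dots,M\}$. If $v(z)=0$, every $g_{J_i}(z)$ vanishes. Otherwise put $\tau=\sqrt{Mv(z)/n}$ and $W_i=(|g_{J_i}(z)|-\tau)_+$. These variables are i.i.d. in $[0,1]$, with $\mathbb EW_i\le v(z)/(4\tau)$ and $\mathbb Ee^{W_i}\le e^{2\mathbb EW_i}$.

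By Markov's inequality, $\sum_{i\le M}W_i\le Mv(z)/(2\tau)+3d\ell$ except with probability $e^{-3d\ell}$. In that case, every $G$ of size $n$ satisfies
$$\sum_{i\in G}|g_{J_i}(z)|\le n\tau+\sum_{i\le M}W_i\le\tfrac32\sqrt{nMv(z)}+3d\ell.$$

Take a union bound over $n$ and over a $1/M$-net of $\mathcal X$ with at most $(3M)^d$ points. The failure probability is at most $M(3M)^de^{-3d\ell}\le1/M$. Since $g_j$ and $\sqrt v$ are $2$-Lipschitz, passing from the net to all of $\mathcal X$ adds at most $5$. ∎

**Lemma 6 (Regret within a group).** *Fix points $(x_i)_{i\in G}$ in $\mathcal X$ with no outlier, and let $X$ be the action that Algorithm 2 plays for $G$. Let $h$ and $(h_i)_{i\in G}$ be convex and $1$-Lipschitz on $\mathbb R^d$, with values in $[0,1]$ on $\mathcal X$. Writing $\operatorname{avg}$ for the average over $i\in G$,*
$$\mathbb Eh(X)-\operatorname{avg}h_i(x_i)\le5\sigma^{-2}\operatorname{avg}\mathbb E|h(X)-h_i(X)|+C/T.$$

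*Proof.* Drop the subscript $G$ and let $n=|G|$. Define
$$Z=m+\sigma\Sigma^{1/2}\xi,\qquad y_i=\Sigma^{-1/2}(x_i-m),\qquad a_i=1+\sigma\langle y_i,\xi\rangle.$$
Then $|y_i|\le\rho$, $\operatorname{avg}y_i=0$, and $\operatorname{avg}y_iy_i^\top=I-(\delta^2/n)\Sigma^{-1}$. Consequently,
$$\mathbb Ea_i=1,\qquad\operatorname{avg}a_i=1,\qquad\operatorname{avg}a_ix_i=Z-\zeta,\tag{4}$$
where $\zeta=\sigma(\delta^2/n)\Sigma^{-1/2}\xi$. Since $\Sigma\succeq(\delta^2/n)I$, we have $|\zeta|\le\sigma\delta|\xi|$.

The first step averages tangents. The vector $Z$ has a density, so for Lipschitz $\phi$ we may define the linear functional
$$S_i(\phi)=\mathbb E\bigl[a_i\bigl(\phi(Z)+\langle\nabla\phi(Z),x_i-Z\rangle\bigr)\bigr].$$
By (4),
$$\operatorname{avg}S_i(h)=\mathbb E[h(Z)-\langle\nabla h(Z),\zeta\rangle],\qquad S_i(h_i)=h_i(x_i)-\mathbb E[a_iB_i],$$
where $B_i=h_i(x_i)-h_i(Z)-\langle\nabla h_i(Z),x_i-Z\rangle$. By convexity and the Lipschitz bound, $0\le B_i\le2|x_i-Z|$.

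The second step removes the gradient. We have $\langle\nabla\phi(Z),x_i-Z\rangle=\langle\nabla_\xi\,\phi(Z),y_i/\sigma-\xi\rangle$. The vector field $a_i(y_i/\sigma-\xi)$ has divergence $|y_i|^2-\sigma\langle y_i,\xi\rangle-da_i$. Gaussian integration by parts gives $S_i(\phi)=\mathbb E[w_i\phi(Z)]$, where
$$w_i=a_i\bigl(1+d-|\xi|^2+\langle y_i,\xi\rangle/\sigma\bigr)-|y_i|^2+\sigma\langle y_i,\xi\rangle.$$
Applying this to $\phi=h-h_i$ yields the identity
$$\mathbb Eh(X)-\operatorname{avg}h_i(x_i)=\mathbb E\Bigl[h(X)-h(Z)+\langle\nabla h(Z),\zeta\rangle+\operatorname{avg}\bigl(w_i\,(h-h_i)(Z)-a_iB_i\bigr)\Bigr].\tag{5}$$

The third step bounds the integrand. Let $E$ be the event that $|\xi|\le1/\sigma$ and $|\langle y_i,\xi\rangle|\le1/\sigma$ for all $i\in G$. On $E$, we have $0\le a_i\le2$, $|w_i|\le5\sigma^{-2}$ and $|\zeta|\le\delta$. By (4), $Z-\zeta$ is then a convex combination of the $x_i$, so $|X-Z|\le\delta$. The integrand in (5) is therefore at most
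$$5\sigma^{-2}\operatorname{avg}|h(X)-h_i(X)|+2\delta+10\delta\sigma^{-2}$$
on $E$. The last two terms are at most $Cd\ell^2e^{-3\ell}\le C/T$.

For the complement, apply Gaussian tail bounds to each $\langle y_i,\xi\rangle$ and to each coordinate of $\xi$. Since $d\le\rho^2$,
$$\mathbb P(E^c)\le2(M+d)e^{-11\ell}\le2e^{-10\ell}.$$
We always have $|a_i|\le1+|\xi|$, $|X-Z|\le|Z-m|\le|\xi|$, and $|w_i|\le C\sigma^{-2}(1+|\xi|)^3$. The integrand is thus at most $C\sigma^{-2}(1+|\xi|)^4$ in absolute value. By Cauchy–Schwarz, $E^c$ contributes at most $C\sigma^{-2}d^2e^{-5\ell}\le C/T$. ∎

#### B.4.2 Proof of the Theorem

Since $J_i\sim\mu$ and $|x_i-J_i|\le1/T$, inequality (1) gives
$$r_t\le\mathbb E\Bigl[F(X_t)-\frac1M\sum_{i\le M}F_{J_i}(x_i)\Bigr]+\frac2T.$$
Let $X_G$ be the action that would be played for group $G$. Condition on the draws and apply Lemma 6 to each group, with $h=F$ and $h_i=F_{J_i}$. Weighting the groups by $|G|/M$,
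$$r_t\le5\sigma^{-2}\,\mathbb E\Bigl[\frac1M\sum_G\sum_{i\in G}|g_{J_i}(X_G)|\Bigr]+\frac CT.$$

The quantity in brackets never exceeds $1$. On the event of Lemma 5, Lemma 4 and Cauchy–Schwarz bound it by
$$\frac32\sum_G\sqrt{\frac{|G|}Mv(X_G)}+\frac{8Ld\ell}M\le\frac32\sqrt{L\sum_G\frac{|G|}Mv(X_G)}+\frac{8Ld\ell}M.$$
The sum under the last square root has expectation $V_t$. Since $L\le3\ell$ and $\sigma^{-2}=308d\ell^2$, Jensen's inequality gives
$$r_t\le Cd\ell^{5/2}\sqrt{V_t}+Cd^2\ell^4/M+C/T.$$
Sum over $t$ and use $\sum_t\mathbb E\sqrt{V_t}\le\sqrt{T\mathsf H/2}$, which follows from Lemma 1. ∎

### B.5 Proof of Theorem 4

#### B.5.1 Construction

Let $k_0=\lfloor d/(20480\log T)\rfloor$. Choose the constant in the theorem so that $k_0\ge10\log_2T$. Set
$$k=\min\{M,k_0\},\qquad p=\frac k{8M},\qquad\alpha=\frac1{8\sqrt k},\qquad\beta=e^{-d\alpha^2/32}\le T^{-10}.$$

Let $Q=\{\pm d^{-1/2}\}^d$. For $\omega\in Q$, let $\pi_\omega$ be the law on $Q$ with independent coordinates and mean $\alpha\omega$. For every unit vector $u$ and $s>0$, Hoeffding's inequality gives
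$$\pi_\omega\{\theta:\langle u,\theta-\alpha\omega\rangle>s\}\le e^{-ds^2/2}.\tag{6}$$
Call $\theta\in Q$ *typical* if $\langle\theta,\omega\rangle\ge3\alpha/4$. By (6), this fails with probability at most $\beta$.

Let $h_\theta(z)=\max\{\langle u,z\rangle:|u|\le1,\ \langle u,\theta\rangle\le\alpha\}$. Then $h_\theta(\theta)=\alpha$, and $h_\theta(z)=|z|$ whenever $\langle z,\theta\rangle\le\alpha|z|$. Define
$$\phi_\theta(z)=\begin{cases}\max\{|z|-2\langle z,\omega\rangle,\ |z|/2\},&\theta=0,\\ \max\{h_\theta(z)-2\langle z,\omega\rangle,\ \frac\alpha4|z-\theta|-\frac\alpha2\},&\theta\in Q\text{ typical},\\ |z-\theta|,&\theta\in Q\text{ not typical}.\end{cases}$$
Each $\phi_\theta$ is convex and $3$-Lipschitz, takes values in $[-1,3]$ on $\mathcal X$, and has the unique minimizer $\theta$. For typical $\theta$, the first entry of the maximum is at most $-\alpha/2$ at $z=\theta$, so $\phi_\theta(\theta)=-\alpha/2$.

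The environment indexed by $\omega$ draws $\theta$ from $\mu_\omega=(1-p)\delta_0+p\pi_\omega$, where $\delta_0$ is the point mass at the origin. It uses the loss $(\phi_\theta+1)/4$ in every round. Thus $x^\star=\theta$. Let
$$S_\omega=\{z\in\mathcal X:\langle z,\omega\rangle\le|z|/4\}.$$

#### B.5.2 Supporting Lemmas

**Lemma 7 (Uninformative actions).** *For $z\in S_\omega$, the set $B(z)=\{\theta:\phi_\theta(z)\ne\phi_0(z)\}$ satisfies $\mu_\omega(B(z))\le2\beta$.*

*Proof.* On $S_\omega$, we have $\phi_0(z)=|z|-2\langle z,\omega\rangle\ge0$. Suppose $\theta$ is typical and $\langle z,\theta\rangle\le\alpha|z|$. Then the first entry in the definition of $\phi_\theta(z)$ equals $\phi_0(z)$, and the second is nonpositive. Hence $\theta\notin B(z)$. By (6), each of the two conditions fails with probability at most $\beta$. ∎

**Lemma 8 (The draws do not reveal $\omega$).** *Let $q_t(\omega)$ be the probability that $A_t$, applied to $M$ independent draws from $\mu_\omega$, outputs a point outside $S_\omega$. There is $\omega\in Q$ with $\sum_tq_t(\omega)\le2T^{-9}$.*

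*Proof.* Draw $\omega$ uniformly from $Q$, and let $K$ be the number of nonzero draws. If $k=M$, then $K\le k$ surely. Otherwise,
$$\mathbb P(K>k)\le\Bigl(\frac{eMp}{k+1}\Bigr)^{k+1}\le2^{-k_0}\le T^{-10}.$$

Condition on the positions of the nonzero draws, with $K\le k$. Consider the reference law under which $\omega$ and these draws are independent and uniform on $Q$. The true law has a density with respect to it whose second moment is $(1+\alpha^2)^{dK}\le e^{d/64}$.

Under the reference law, the output is independent of $\omega$. By Hoeffding's inequality, it lies outside $S_\omega$ with probability at most $e^{-d/32}$. By Cauchy–Schwarz, the true probability is at most $e^{-d/128}\le T^{-10}$. Thus $\sum_tq_t(\omega)$ has average at most $2T^{-9}$ over $\omega$. ∎

#### B.5.3 Proof of the Theorem

Fix $\omega$ from Lemma 8. Call round $t$ *quiet* if $X_t\in S_\omega$ and the observed loss equals $(\phi_0(X_t)+1)/4$. This is determined by the history.

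If all rounds before $t$ are quiet, the posterior of $\theta$ is $\mu_\omega$ conditioned on avoiding $\bigcup_{s<t}B(X_s)$. By Lemma 7, it is within total variation distance $2T\beta$ of $\mu_\omega$. Given such a history:

- the probability that $X_t\notin S_\omega$ is at most $q_t(\omega)+2MT\beta$;
- the probability that $X_t\in S_\omega$ and $\theta\in B(X_t)$ is at most $2\beta+2T\beta$, because $X_t$ and $\theta$ are conditionally independent.

Since $M\le T$, some round fails to be quiet with probability at most $2T^{-9}+6T^3\beta\le7T^{-7}$.

It follows that, with probability at least $p-8T^{-7}$, all rounds are quiet and $\theta$ is a typical point of $Q$. This probability is at least $p/2$, because $p\ge1/(8T)$ and $T\ge3$. On that event, $\phi_\theta(X_t)\ge0$ and $\phi_\theta(\theta)=-\alpha/2$, so every round has regret at least $\alpha/8$. Regret is nonnegative in every round of a stationary environment. Therefore
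$$\mathrm{BayesReg}_T\ge\frac{Tp\alpha}{16}=\frac{T\sqrt k}{1024\,M}.$$
Since $k\ge c\min\{M,d/\log T\}$, this proves the theorem. ∎
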